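# Trust the Gradient, Randomize the Radius: Nearly Tight Complexity of Same-Batch Line Search under Hölder Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

A same-batch line search moves along a minibatch gradient and chooses the step from function values on that minibatch. We determine how fast such a method can reach an $\varepsilon$-stationary point, up to logarithms and an arbitrarily small loss in the exponent. The objective may be nonconvex. It has an $L$-Lipschitz gradient, a Hölder Hessian and initial gap $\Delta$. The gradient noise is bounded by $\sigma$, and the batch size $n$ exceeds $\sigma^2/\varepsilon^2$ by logarithmic factors. For an $M$-Lipschitz Hessian and small $\varepsilon$, the number of iterations is

$$\Delta\left(\frac{L^{1/2}M^{1/4}}{\varepsilon^{7/4}}+\frac{L\sigma}{\sqrt n\,\varepsilon^{3}}\right).$$

The lower bound covers every rule with nonnegative steps that does not increase the batch loss, whatever its memory or number of probes. The upper bound is attained by an Armijo test on an i.i.d. heavy-tailed trial step. This rule needs one extra function value per iteration, keeps no state, and knows no problem constant except $L$. With exact gradients and a Lipschitz Hessian, it descends monotonically and comes arbitrarily close to the exponent $7/4$, which is optimal among all first-order methods.

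## 1 Introduction

The Zero-and-First-Order (ZFO) framework of McGee, Bergou and Dutta [1] takes its direction from a first-order optimizer. It then spends a few function evaluations on the current minibatch to choose a step, searching up to $\beta$ times the base learning rate $\alpha$.

The analysis in [1] leaves two issues open. First, the direction depends on the batch that evaluates it, so the concentration needed for the global theorem is assumed. Second, that theorem gives the rate of ordinary gradient descent plus an error term, so it shows no benefit from probing.

The second issue goes back to classical line search, whose guarantee is $O(\varepsilon^{-2})$ iterations [2]. Under a Lipschitz Hessian, the optimal first-order complexity is $\varepsilon^{-7/4}$ [3–6]. Known methods reach it by coordinating many iterations, through momentum [3] or epochs of designed step sizes [7, 8]. We ask:

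> *Can a line search accelerate if it sees only the current batch along the current gradient and never goes uphill? If so, by how much?*

**Problem Setup.** We minimize $f(x)=\mathbb E\,F(x;\tau)$ over $\mathbb R^d$, reversing the sign convention of [1]. Iteration $t$ draws $n$ fresh independent examples, forms their average loss $F_t$, and sets

$$g_t=\nabla F_t(x_t),\qquad x_{t+1}=x_t-h_tg_t .$$

A *same-batch descent method* is any way of choosing $h_t\ge0$ such that $F_t(x_{t+1})\le F_t(x_t)$. Examples are exact minibatch line search, stochastic Armijo search [9], and ZFO-Seq [1] with gradient directions. We study

$$T_\varepsilon=\min\{t:\|\nabla f(x_t)\|\le\varepsilon\}.$$

Related work is discussed in Appendix A.

**Contributions.** The following results hold under Assumptions 1–3 below.

*(i)* **Concentration along the batch-selected line.** With bounded gradient noise, a batch accurately measures the population decrease along its own gradient, even for very long steps. The bound is independent of the dimension (Theorem 1).

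*(ii)* **Acceleration from a random radius.** Given $L$, we redraw $\beta$ from a Pareto mixture at every iteration and apply an Armijo test. With exact gradients and a Lipschitz Hessian, this gives $\mathbb ET_\varepsilon=O(\varepsilon^{-7/4-\eta/4})$ for any chosen $\eta\in(0,1/2]$. The same rule adapts to the Hölder exponent and, for large enough batches, to the noise level (Theorems 3 and 4).

*(iii)* **A nearly matching lower bound.** For small $\varepsilon$ and the same batch sizes, no same-batch descent method does better, apart from logarithms and the loss $\eta$ (Theorem 5).

## 2 Methodology

**The test.** A step $h$ *passes* at iteration $t$ if

$$D_t(h):=F_t(x_t)-F_t(x_t-hg_t)\ \ge\ \tfrac h2\|g_t\|^2 .$$

**The radius.** Fix $\eta\in(0,1/2]$ and put $s=1/(2-\eta)\in(1/2,2/3]$. Let $\beta=1$ with probability $3/4$. Otherwise let $\beta=U^{-(2-\eta)}$, with $U$ uniform on $(0,1)$. Thus

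$$\mathbb P(\beta>b)=\tfrac14b^{-s}\qquad(b\ge1).$$

> **Algorithm 1: Random-radius line search**
>
> **Require:** $x_0$, $\eta$, and $\alpha=1/(4L)$.
>
> For $t=0,1,2,\dots$
> 1. Draw a batch and compute $F_t(x_t)$ and $g_t$.
> 2. Draw an independent copy $\beta_t$ of $\beta$.
> 3. If $\alpha\beta_t$ passes, set $h_t=\alpha\beta_t$.
> 4. Otherwise, let $h_t$ be $0$ or any passing step in $[\alpha,\alpha\beta_t]$.
> 5. Set $x_{t+1}=x_t-h_tg_t$.

**The fallback.** Line 4 may use any rule that does not look at future randomness. Choosing $h_t=0$ gives a method with one probe and no memory. One may also backtrack, or try the step proposed by a Taylor or Padé model. On a noiseless quadratic, the quadratic Taylor fallback gives exactly the Taylor$_2$ method of [1] along the gradient, with $\beta$ redrawn at each iteration.

## 3 Theoretical Analysis

We first control the measurements and the behavior in a small ball. We then derive global rates and the lower bound. All proofs are in Appendix B. Constants $c,C>0$ depend at most on $\eta$ and may change from line to line.

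**Assumption 1 (Smooth objective).** The function $f$ is $C^2$, with $\|\nabla^2f\|\le L$ and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Hölder Hessian).** For some $q\in(0,1]$ and all $x,y$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^q$.

**Assumption 3 (Bounded noise).** Each $F(\cdot;\tau)$ is differentiable, and $\|\nabla F(x;\tau)-\nabla f(x)\|\le\sigma$ for all $x,\tau$.

### 3.1 Local Convergence Analysis

**Definition 1 (Accurate measurements).** A pair $(g,D)$ is *$\xi$-accurate at $x$* if $\|g-\nabla f(x)\|\le\xi$ and, for all $h\ge\alpha$,

$$\big|D(h)-[f(x)-f(x-hg)]\big|\le\xi h\|g\|. \tag{1}$$

**Theorem 1 (Same-batch concentration).** *Suppose Assumption 3 holds. Let $B\ge2$, $p\in(0,1/2]$ and $\xi=C\sigma\log(nB/p)/\sqrt n$, for a large absolute constant $C$. Fix $x$ with $\|\nabla f(x)\|\ge2\xi$, and compute $g$ and $D$ from one batch. With probability at least $1-p$, we have $\|g-\nabla f(x)\|\le\xi$, and (1) holds for all $h\in[\alpha,\alpha B]$.*

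The search radius enters only through a logarithm, which is what permits heavy tails. In Theorems 2 and 3 we run Algorithm 1 with arbitrary $\xi$-accurate pairs $(g_t,D_t)$, chosen before $\beta_t$ is drawn. Exact evaluation is the case $\xi=0$.

On a quadratic, a step $h$ multiplies the gradient component of curvature $\lambda$ by $1-\lambda h$. The next lemma says that our random steps shrink a small power of this component at rate $(\alpha\lambda)^s$, provided the test admits steps of order $1/\lambda$. The constant step $\alpha$ achieves only the rate $\alpha\lambda$.

**Lemma 1 (Contraction under truncation).** *There are $a\in(0,1/2)$ and $\delta\in(0,1/100]$, depending only on $\eta$, for which the following holds with*

$$\mu(v)=|1-v|+\delta v,\qquad\psi(v)=\mu(v)^a-1 .$$

*Let $0<\lambda\le L$ and $H>0$. Let $h=h(\beta)\in[0,\alpha\beta]$ equal $\alpha\beta$ whenever $\alpha\beta\le H$. Suppose that either $\lambda H\ge2$, or $h\le1.05H$ always. Then $\mathbb E\psi(\lambda h)\le0$. If also $\lambda H\ge1/4$ and $H\ge2\alpha$, then*

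$$\mathbb E\psi(\lambda h)\le-c(\alpha\lambda)^s .$$

The slack $\delta v$ lets one scalar inequality control a whole band of eigenvalues. It also absorbs the gradient error.

**Theorem 2 (Halve the gradient or travel).** *There is $c_0\in(0,1/500]$, depending only on $\eta$, with the following property. Suppose Assumption 1 holds. Let $G,r>0$ and $\nu=G/r$ satisfy*

$$\alpha\nu\le1,\qquad\|\nabla f(x_0)\|\le2G,\qquad\xi\le c_0G(\alpha\nu)^s ,$$

*and suppose $\|\nabla^2f(x)-\nabla^2f(x_0)\|\le\nu$ whenever $\|x-x_0\|\le2r$. Let $N$ be the first $t$ at which $\|\nabla f(x_t)\|\le G$ or $\sum_{i<t}h_i\|g_i\|\ge r$. If the measurements are $\xi$-accurate before $N$, then*

$$\mathbb EN\le C(\alpha\nu)^{-s}.$$

For the constant step $\alpha$, the corresponding time is of order $(\alpha\nu)^{-1}$.

### 3.2 Global Convergence Analysis

Two dimensionless numbers measure the variation of the Hessian and the relative noise:

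$$\gamma_H=\frac{(M\varepsilon^q)^{1/(2+2q)}}{\sqrt L},\qquad\gamma_N=\frac{\sigma}{\varepsilon\sqrt n}.$$

Our upper bounds use the function

$$K(\gamma)=\frac1\gamma+\gamma^{1-\eta}\,\frac{L\Delta}{\varepsilon^2}.$$

**Theorem 3 (Accelerated stationarity).** *Suppose Assumptions 1–2 hold and the measurements are $\xi$-accurate before $T_\varepsilon$, with $\xi\le c_0\varepsilon$. Then $f(x_t)$ is nonincreasing up to $T_\varepsilon$. Moreover, for every $\gamma\in(0,1]$ with $\gamma\ge\min\{1,\gamma_H+\xi/\varepsilon\}$,*

$$\mathbb ET_\varepsilon\le CK(\gamma).$$

For $\xi=0$ and $q=1$, this is $O(\varepsilon^{-7/4-\eta/4})$. For general $q$, the exponent tends to $(4+3q)/(2+2q)$ as $\eta\to0$, which is the exponent of the universal heavy-ball method [10]. The algorithm is given none of $M,q,\varepsilon,\Delta$ or $\xi$.

**Theorem 4 (Same-batch stationarity).** *Suppose Assumptions 1–3 hold. Let $p\in(0,1/2]$ and $\Lambda=\log\big(n(2+L\Delta/\varepsilon^2)/p\big)$, and suppose $n\ge C\sigma^2\Lambda^2/\varepsilon^2$. Let $\gamma\in(0,1]$ satisfy $\gamma\ge\min\{1,\gamma_H+\Lambda\gamma_N\}$. With probability at least $1-p$, Algorithm 1 satisfies*

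$$T_\varepsilon\le CK(\gamma)\log(1/p).$$

### 3.3 Lower Bounds

The lower bounds require

$$0<\gamma_H\le\tfrac12,\qquad\gamma_H^2\,\frac{L\Delta}{\varepsilon^2}\ge C\log\frac1{\gamma_H} \tag{2}$$

for a large absolute constant $C$. For fixed positive $L,M,\Delta$ and fixed $q$, this holds for all small $\varepsilon$.

**Theorem 5 (Limit of same-batch descent).** *Suppose (2) holds and $\gamma_N\le1/2$. There is a problem satisfying Assumptions 1–3 on which, with probability at least $0.99$, every same-batch descent method has*

$$T_\varepsilon\ge c\,(\gamma_H+\gamma_N)\,\frac{L\Delta}{\varepsilon^2}.$$

*The constant $c$ is absolute. The method may use unlimited probes and memory, and may even know $f$.*

Under (2), the term $1/\gamma$ in $K(\gamma)$ is dominated by the other term. Theorems 4 and 5 then agree up to logarithms and a factor $O((\gamma_H+\gamma_N)^{-\eta})$. Taking $q=1$ gives the expression in the abstract.

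Tuning a fixed radius does not give this speedup.

**Proposition 1 (Fixed radius).** *Suppose (2) holds. Run the Taylor$_2$ or Taylor$_3$ method of [1] along the exact gradient, with any fixed learning rate and radius, and probe distance at most $\Delta/(16\varepsilon)$. On a two-dimensional function satisfying Assumptions 1–2, it has $T_\varepsilon\ge L\Delta/(64\varepsilon^2)$.*

## 4 Limitations, Discussion, and Conclusion

**What does a probe buy?** In the regime above, one probe comes arbitrarily close to the worst-case exponent available to unlimited probes. Short steps damp the components of high curvature, and the probe recognizes when a long step has become safe.

**How large should the batch be?** For $q=1$, the iteration complexity falls roughly as $n^{-1/2}$ from $n\approx\sigma^2/\varepsilon^2$ until $n\approx\sigma^2L/(M^{1/2}\varepsilon^{5/2})$. Beyond that point it saturates.

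**Limitations.** The results concern gradient directions and do not cover AdamW or Muon. They require a bound on $L$, uniformly bounded noise and large batches. The constants deteriorate as $\eta\to0$. We do not know whether a memoryless descent rule can attain $\eta=0$, or the exponent $5/3$ under Lipschitz third derivatives. We report no experiments.

**Conclusion.** Under a Hölder Hessian, a line search can accelerate without memory and without uphill steps. It suffices to draw the search radius from a suitable heavy-tailed law.

## Appendix A: Related Work

**Line search.** The exponent $2$ is essentially sharp for classical steepest descent [2]. The nonconvex guarantee for stochastic Armijo search [9] assumes strong growth and caps the trial step at order $1/L$. The concentration theorem in [1] treats a fixed direction. We treat the batch-selected direction by algorithmic stability [11], using the moment inequality of [12].

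**Acceleration by step sizes.** The closest results are those of He and Jiang [7] and Liu, Zeng and Zhang [8]. They obtain $O(\varepsilon^{-7/4})$ and $\widetilde O(\varepsilon^{-7/4})$, respectively, with exact gradients and no momentum. Both run epochs of coordinated steps, and their exponent is better than ours by $\eta/4$. Block constructions with unknown smoothness constants are studied in [13]. To our knowledge, Theorem 3 is the first dimension-free, nearly optimal nonconvex rate for a memoryless descent rule. The batch-size dependence in Theorems 4 and 5 also appears to be new.

**Random steps.** Steps with arcsine-distributed inverses accelerate quadratics [14] and separable convex functions [15]. We borrow from that work the idea of studying $\mathbb E\log|1-\lambda h|$. The arcsine law corresponds to tail index $1/2$, and we use a slightly larger index to gain robustness. Stability of deterministic Chebyshev steps is studied in [16]. The alternative in Theorem 2 is a form of "improve or localize" [17].

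**Lower bounds.** For general first-order methods, the exponent $7/4$ is necessary by [4] in the deterministic case and by [5, 6] in the randomized case. Our argument for descent methods combines the chain function of [18] with classical Chebyshev growth estimates.

## Appendix B: Addendum to Theoretical Analysis

### B.1 Same-Batch Concentration

We use the following result [12, Theorem 4]. Let $W_1,\dots,W_n$ be functions of independent variables $\tau_1,\dots,\tau_n$. Suppose that, for each $i$:

- $\mathbb E[W_i\mid(\tau_j)_{j\ne i}]=0$;
- $|\mathbb E[W_i\mid\tau_i]|\le V$;
- changing one $\tau_j$ with $j\ne i$ changes $W_i$ by at most $b$.

Then, for every $k\ge2$,

$$\Big\|\sum_iW_i\Big\|_{L^k}\le C\big(knb\log(2n)+V\sqrt{kn}\big). \tag{3}$$

**Proof of Theorem 1.** Put $e_i=F(\cdot;\tau_i)-f$, $\zeta_i=\nabla e_i(x)$ and $\xi_0=\sigma\log(nB/p)/\sqrt n$. Each $e_i$ is $\sigma$-Lipschitz and has mean zero at every point. The vectors $\zeta_i$ also have mean zero.

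We have $\mathbb E\|g-\nabla f(x)\|\le\sigma/\sqrt n$. By the bounded differences inequality, $\|g-\nabla f(x)\|\le\xi$ with probability at least $1-p/2$. On this event,

$$\|g\|\ge\|\nabla f(x)\|/2\ge\xi_0 .$$

Fix $h$ and let $y=x-hg$. The error in (1) is $|\frac1n\sum_i(e_i(y)-e_i(x))|$. The point $y_i=y+h\zeta_i/n$ does not depend on $\tau_i$. Hence $W_i=e_i(y_i)-e_i(x)$ satisfies the hypotheses of (3) with

$$b=2h\sigma^2/n,\qquad V=\sigma h\big(\|\nabla f(x)\|+\sigma/\sqrt n\big).$$

Replacing $y_i$ by $y$ changes $W_i$ by at most $h\sigma^2/n$.

The interval $[\alpha,\alpha B]$ contains $O(n\log B)$ grid points $\alpha(1+1/n)^j$. Apply (3) at each of them, with $k$ a large multiple of $\log(nB/p)$. By Markov's inequality and a union bound, with probability at least $1-p/2$ the error at every grid point is at most

$$Ch\big(\xi_0^2+\xi_0\|\nabla f(x)\|\big).$$

Rounding any other $h$ down to the grid changes the error by at most $\sigma h\|g\|/n$. On both events, the error is therefore at most $C\xi_0h\|g\|$ throughout the interval. ∎

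### B.2 Contraction under Truncation

**Proof of Lemma 1.** Integration by parts and a standard principal-value integral give

$$\int_0^\infty\frac{\log|1-v|}{v^{1+s}}\,dv=\frac1s\,\mathrm{PV}\!\int_0^\infty\frac{v^{-s}}{v-1}\,dv=\frac\pi s\cot(\pi s)<0 .$$

As $a\downarrow0$, the function $(|1-v|^a-1)/a$ decreases to $\log|1-v|$. Also, $\psi$ is integrable against $v^{-1-s}$ whenever $a<s$. Monotone convergence, first in $a$ and then in $\delta$, yields $a$ and $\delta$ such that

$$I:=\int_0^\infty\psi(v)\,sv^{-1-s}\,dv<0 .$$

Let $v=\alpha\lambda\le1/4$. On $[0,1]$, the function $\psi$ is concave and decreasing, with $\psi(0)=0$. Thus $\psi(vb)\ge b\psi(v)$ for $b\in[0,1]$. Since $s/(1-s)\le2$,

$$\mathbb E\psi(v\beta)=\frac34\psi(v)+\frac14\Big(v^sI-\int_0^1\psi(vb)\,sb^{-1-s}\,db\Big)\le\frac14\psi(v)+\frac I4v^s\le\frac I4v^s. \tag{4}$$

For $H'\ge2\alpha$, we also have

$$\mathbb P(H'/2<\alpha\beta\le H')=\tfrac14(2^s-1)(\alpha/H')^s\ge0.1\,(\alpha/H')^s. \tag{5}$$

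*Case $\lambda H\ge2$.* If $\alpha\beta>H$, then $\mu(\lambda\alpha\beta)\ge1=\mu(0)$. Convexity of $\mu$ gives $\mu(\lambda h)\le\mu(\lambda\alpha\beta)$. If $\alpha\beta\le H$, the two values are equal. Now apply (4).

*Case $\lambda H\le1$.* Here $\lambda h\le1.05$, so $\psi(\lambda h)\le0$ always. Suppose also that $\lambda H\ge1/4$ and $H\ge2\alpha$. By (5) with $H'=H$, we have $\psi(\lambda h)\le\psi(1/8)<0$ with probability at least $0.1v^s$.

*Case $1<\lambda H<2$.* A positive value of $\psi(\lambda h)$ requires $\alpha\beta>1/\lambda$, which has probability $v^s/4$. Any such value is at most $\psi(2.1)\le0.121a$. By (5) with $H'=1/\lambda$, we have $\psi(\lambda h)\le\psi(1/2)\le-0.495a$ with probability at least $0.1v^s$. The expectation is therefore at most $-0.019\,av^s$. ∎

### B.3 Local Progress

**Proof of Theorem 2.** Put $A=\nabla^2f(x_0)$ and $u_t=\nabla f(x_t)$. Let $\mathbb E_t$ condition on everything before $\beta_t$ is drawn. Consider a time $t<N$. Then $\|g_t\|\ge0.998G$ and $\xi\le\|g_t\|/400$.

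*Step 1: the passing steps.* Define

$$\rho_t=\frac{\langle g_t,Ag_t\rangle}{\|g_t\|^2},\qquad H_t=\min\Big\{\frac{0.99}{\max(\rho_t,0)+\nu},\ \frac r{\|g_t\|}\Big\}.$$

For $h\ge\alpha$, Taylor's formula and Definition 1 give

$$\Big|\frac{D_t(h)}{h\|g_t\|^2}-1+\frac{h\bar\rho}2\Big|\le\frac{2\xi}{\|g_t\|}\le0.005 .$$

Here $\bar\rho$ is a weighted average of the second derivative of $f$ in the unit direction of $g_t$, along the step. So $h$ passes if $h\bar\rho\le0.99$ and fails if $h\bar\rho>1.01$. In particular, $\alpha$ always passes.

If $h\|g_t\|\le r$, the step stays within $2r$ of $x_0$, so $|\bar\rho-\rho_t|\le\nu$. Hence every trial step of size at most $H_t$ passes.

Set $\tilde h_t=h_t$ if $h_t\|g_t\|\le r$, and $\tilde h_t=0$ otherwise. We claim that Lemma 1 applies to $\tilde h_t$ and $H_t$ for every $\lambda\in[500\nu,L]$. Only the case $\lambda H_t<2$ needs checking. If $H_t=r/\|g_t\|$, then $\tilde h_t\le H_t$. Otherwise $\rho_t>246\nu$, and

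$$\tilde h_t\le\frac{1.01}{\rho_t-\nu}\le\frac{1.01}{0.99}\cdot\frac{247}{245}\,H_t\le1.05H_t .$$

*Step 2: good times.* Call $t<N$ *good* if $\rho_t\le2000\nu$ or $H_t=r/\|g_t\|$. Call it *bad* otherwise.

At a good time, $H_t\|g_t\|\ge r/2100$ and $H_t\le1/\nu$. With conditional probability at least $0.1(\alpha\nu)^s$, we have $h_t\ge H_t/2$. This follows from (5) if $H_t\ge2\alpha$, and from the event $\beta_t=1$ otherwise.

Such a step has length at least $r/4200$, so at most $4201$ of them occur before $N$. Therefore

$$\mathbb E\,\#\{\text{good times}\}\le C(\alpha\nu)^{-s}. \tag{6}$$

*Step 3: a large spectral band at each bad time.* Let $\lambda_j=500\nu(1+\delta/3)^j$, for those $j\ge0$ with $\lambda_j\le L$. Let $P_j$ be the spectral projection of $A$ onto $[\lambda_j,(1+\delta/3)\lambda_j)$. Put $z_j=\lambda_j/\nu$ and $\kappa=(s-1/2)/4$. Define thresholds and floors

$$\theta_j=c_1Gz_j^{-1/2-\kappa},\qquad b_j=\frac{\theta_j}{Rz_j^{\kappa}} .$$

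Choose $c_1\le1$, depending only on $\eta$, so that $c_1^2\sum_jz_j^{-2\kappa}\le1$. The constant $R\ge1$ is chosen in Step 5.

Since $z_j\le1/(\alpha\nu)$, we have $b_j\ge(c_1/R)G(\alpha\nu)^s$. Taking $c_0\le\delta c_1/(3R)$ ensures that

$$\xi\le\delta b_j/3\quad\text{for all }j. \tag{7}$$

At a bad time, $H_t\ge0.98/\rho_t>2\alpha$. Let $Q$ be the spectral projection of $A$ onto $(\rho_t/2,\infty)$. The other eigenvalues contribute at most $\rho_t\|g_t\|^2/2$ to $\langle g_t,Ag_t\rangle$. Thus

$$900\,\nu G^2\le\langle Qg_t,AQg_t\rangle\le2\langle Qu_t,AQu_t\rangle+2L\xi^2 .$$

Since $2L\xi^2\le\nu G^2$, it follows that

$$\langle Qu_t,AQu_t\rangle>2\nu G^2\ge\sum_j2\lambda_j\theta_j^2 .$$

The bands cover $(\rho_t/2,L]$, and each band meeting that interval has $\lambda_j\ge\rho_t/3$. Consequently, some $j$ satisfies

$$\|P_ju_t\|>\theta_j,\qquad\lambda_jH_t\ge1/4,\qquad H_t\ge2\alpha. \tag{8}$$

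*Step 4: a potential for each band.* Fix $j$, and put $X_t=\max\{\|P_ju_t\|,b_j\}$. If $h_t\|g_t\|\le r$, then

$$u_{t+1}=(I-h_tA)u_t-h_tA(g_t-u_t)-h_tE_tg_t,\qquad\|E_t\|\le\nu .$$

Write $\mu=\mu(\lambda_jh_t)$. Applying $P_j$ and using (7) gives

$$\|P_ju_{t+1}\|\le\Big(|1-\lambda_jh_t|+\frac\delta3\lambda_jh_t\Big)X_t+2\lambda_jh_t\xi+\nu h_t\|g_t\|\le\mu X_t+\nu h_t\|g_t\| .$$

Because $X_t\ge b_j$ and $(1-\mu^a)_+\le\min\{1,\lambda_jh_t\}$,

$$\max\{\mu X_t,b_j\}^a\le\mu^aX_t^a+b_j^a\min\{1,\lambda_jh_t\}.$$

Let $\Phi_t=X_t^a$, except that $\Phi_{t+1}=0$ after a step longer than $r$. Such a step forces $t+1=N$. The map $x\mapsto x^a$ is $b_j^{a-1}$-Lipschitz on $[b_j,\infty)$, so in all cases

$$\Phi_{t+1}\le\big(1+\psi(\lambda_j\tilde h_t)\big)\Phi_t+b_j^a\min\{1,\alpha\lambda_j\beta_t\}+b_j^{a-1}\nu\tilde h_t\|g_t\| .$$

For $v\le1$, the tail of $\beta$ gives $\mathbb E\min\{1,v\beta\}\le4v^s$. Lemma 1 now yields

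$$\mathbb E_t\Phi_{t+1}\le\Phi_t-c(\alpha\lambda_j)^s\theta_j^a\,\mathbf 1\{(8)\text{ holds}\}+4(\alpha\lambda_j)^sb_j^a+b_j^{a-1}\nu\,\mathbb E_t\big[\tilde h_t\|g_t\|\big]. \tag{9}$$

*Step 5: counting.* Fix an integer $k$, and let $N'=\min\{N,k\}$. Let $N_j$ count the times $t<N'$ at which (8) holds for band $j$. We have

$$\Phi_0\le(2G)^a,\qquad\nu\sum_{t<N}\tilde h_t\|g_t\|\le2\nu r=2G .$$

Sum (9) over $t<N'$, and use $b_j\le\theta_j\le G$. This gives

$$\mathbb EN_j\le C\Big(\frac{b_j}{\theta_j}\Big)^a\mathbb EN'+C(\alpha\lambda_j)^{-s}\frac G{b_j}=CR^{-a}z_j^{-a\kappa}\,\mathbb EN'+\frac{CR}{c_1}(\alpha\nu)^{-s}z_j^{-2\kappa},$$

where $C$ does not depend on $R$. Both series in $j$ are geometric. Choose $R$, depending only on $\eta$, so that $CR^{-a}\sum_jz_j^{-a\kappa}\le1/2$.

Every bad time before $N'$ is counted by some $N_j$. Together with (6), this shows

$$\mathbb EN'\le\tfrac12\mathbb EN'+C(\alpha\nu)^{-s}.$$

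Rearrange and let $k\to\infty$. ∎

### B.4 Global Stationarity

**Proof of Theorem 3.** Define $\nu$ and $r$ by

$$\alpha\nu=\min\{1,(\gamma/c_0)^{1/s}\},\qquad r=\varepsilon/\nu .$$

Then $\xi\le c_0\varepsilon(\alpha\nu)^s$. Also, the Hessian varies by at most $\nu$ over any distance $2r$. If $\alpha\nu=1$, this holds because $\nu=4L$. Otherwise,

$$\nu\ge4L\gamma^2\ge4(M\varepsilon^q)^{1/(1+q)},$$

which implies $M(2r)^q\le\nu$.

Every nonzero step passes the test. Hence, for $t<T_\varepsilon$,

$$f(x_t)-f(x_{t+1})\ge h_t\|g_t\|\big(\tfrac12\|g_t\|-\xi\big)\ge\tfrac\varepsilon3h_t\|g_t\| .$$

Divide the run into rounds. A round ends when its path length reaches $r$, or at $T_\varepsilon$. There are at most $1+3\Delta/(\varepsilon r)$ rounds.

We bound the conditional expected length of a round. While $\|\nabla f\|>r/\alpha$, any two occurrences of $\beta_t=1$ end the round. This initial phase therefore takes at most three iterations in expectation.

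After that, choose $k\ge0$ with $2^k\varepsilon<\|\nabla f\|\le2^{k+1}\varepsilon$. Apply Theorem 2 from the current point, with $G=2^k\varepsilon$ and the same $r$. Its hypotheses hold because $\nu\le G/r\le1/\alpha$. Within $C(2^k\alpha\nu)^{-s}$ expected iterations, either the round ends or $k$ strictly decreases.

Summing over $k$ bounds the expected length of the round by $C(\alpha\nu)^{-s}$. Since $(1-s)/s=1-\eta$,

$$\mathbb ET_\varepsilon\le C\Big(1+\frac{\Delta\nu}{\varepsilon^2}\Big)(\alpha\nu)^{-s}\le CK(\gamma).\qquad∎$$

**Proof of Theorem 4.** Set

$$T=\big\lceil C\log(1/p)\min\{K(\gamma),K(1)\}\big\rceil,\qquad B=(T/p)^2 .$$

Theorem 1, with failure probability $p/(4T)$, gives an accuracy level $\xi\le C\sigma\Lambda/\sqrt n$. The batch-size condition makes $\xi\le c_0\varepsilon$.

Consider a modified run. Whenever a batch violates the conclusion of Theorem 1, replace its measurements by exact ones. For $h>\alpha B$, always replace $D_t(h)$ by the true decrease. From the first violating batch or the first $\beta_t>B$ onward, use the zero fallback.

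This run has $\xi$-accurate measurements before $T_\varepsilon$. Theorem 3 applies to it with $\min\{1,C\gamma\}$ and with $1$. It also applies conditionally from every iterate before $T_\varepsilon$, because $f$ does not increase. Markov's inequality on $O(\log(1/p))$ consecutive blocks gives $T_\varepsilon\le T$ with probability at least $1-p/2$.

The two runs agree up to $\min\{T,T_\varepsilon\}$ unless some batch violates Theorem 1 or some $\beta_t$ exceeds $B$. Each of these events has probability at most $p/4$. ∎

### B.5 Lower Bounds

We use the chain function $\bar F_m:\mathbb R^m\to\mathbb R$ of [18], in the form recorded in [19, Lemma 2]. It has the following properties.

- **(a)** $\bar F_m(0)-\inf\bar F_m\le12m$ and $\|\nabla\bar F_m\|_\infty\le23$.
- **(b)** Its gradient and Hessian are $\ell$-Lipschitz, for an absolute constant $\ell\ge1$ [18].
- **(c)** If $|w_i|\le1/2$ for all $i\ge k$, then $\partial_i\bar F_m(w)=0$ for all $i>k$.
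- **(d)** If $w_m=0$, then $\|\nabla\bar F_m(w)\|>1$.

**Proof of Theorem 5.** Put

$$\gamma=\max\{\gamma_H,\gamma_N\},\qquad\nu=L\gamma^2,\qquad T=\lfloor c_2\gamma L\Delta/\varepsilon^2\rfloor .$$

Here $c_2$ is a small absolute constant, and the constant in (2) is chosen large in terms of $c_2$. We show that $T_\varepsilon>T$.

*Step 1: a quadratic that limits long steps.* Let $\lambda_0,\dots,\lambda_T$ be the Chebyshev nodes of $[\nu,L]$, and put $Q(y)=\frac12\sum_i\lambda_iy_i^2$. Choose $y_0$ so that $Q(y_0)=\Delta/2$, with equal contributions from all coordinates.

Both hard instances contain $Q$ as a separate noiseless block. With $P(\lambda)=\prod_{t<T}(1-\lambda h_t)$, this gives

$$Q(y_T)=\frac{\Delta}{2(T+1)}\sum_iP(\lambda_i)^2 .$$

Suppose $Q(y_T)\le2\Delta$. The Chebyshev polynomials $1,\sqrt2\,\mathsf T_1,\dots,\sqrt2\,\mathsf T_T$, rescaled to $[\nu,L]$, are orthonormal for the uniform measure on the nodes. So the squared coefficients of $P$ in this basis sum to at most $4$.

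The point $-\nu$ rescales to a number of modulus $(1+3\gamma^2)/(1-\gamma^2)\le\cosh(4\gamma)$. By Cauchy–Schwarz,

$$\prod_{t<T}(1+\nu h_t)^2=P(-\nu)^2\le8\sum_{k=0}^Te^{8\gamma k}\le\frac{e^{8\gamma(T+1)}}\gamma .$$

Using $\min\{1,v\}\le2\log(1+v)$ and (2), we obtain

$$\sum_{t<T}\min\{1,\nu h_t\}\le8\gamma(T+1)+\log\frac1\gamma\le9c_2\,\frac{\nu\Delta}{\varepsilon^2}. \tag{10}$$

*Step 2: the case $\gamma=\gamma_H$.* Use no noise. Put $r=2\ell\varepsilon/\nu$ and $m=\lfloor\Delta/(24\varepsilon r)\rfloor$. Starting from $w=0$, take

$$f(w,y)=\varepsilon r\,\bar F_m(w/r)+Q(y).$$

The initial gap is at most $\Delta$. The Hessian of the first block has norm at most $\nu/2$. Over a distance $b$, it varies by at most $\nu(b/r)^q\le Mb^q$, because $\nu^{1+q}=M\varepsilon^q$. So Assumptions 1–3 hold. Descent gives $Q(y_T)\le\Delta$, and (10) applies.

Let $t_k$ be the first time at which some coordinate of $w$ with index at least $k$ is nonzero. Suppose $t_m\le T$. By (c), for each $k<m$ we have $t_{k+1}>t_k$, and $|w_k|>r/2$ at time $t_{k+1}-1$. This coordinate was zero at time $t_k-1$. By (a),

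$$23\varepsilon\sum_{t=t_k-1}^{t_{k+1}-2}h_t>\frac r2 .$$

Each of these $m-1$ disjoint ranges therefore contributes at least $1/23$ to the left side of (10). But (2) gives $m-1\ge\nu\Delta/(96\ell\varepsilon^2)$, a contradiction for small $c_2$. Hence $w_m=0$ through time $T$, and (d) gives $T_\varepsilon>T$.

*Step 3: the case $\gamma=\gamma_N$.* Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $W=\Delta/(8\varepsilon)$, and define a convex function $\varphi$ on $\mathbb R$ by

$$\varphi(0)=0,\qquad\varphi'(w)=-2\varepsilon\chi(w/W).$$

Then $\inf\varphi\ge-\Delta/2$. By (2), $\varphi''\le C\varepsilon/W\le L$, and the Hölder constant of $\varphi''$ is at most $C\varepsilon/W^{1+q}\le M$.

Starting from $w=0$ and $z=0$, take

$$f(w,y,z)=\varphi(w)+Q(y)+\frac L2\|z\|^2,\qquad F(x;\tau)=f(x)+\sigma\langle\tau,z\rangle .$$

Here $z$ has dimension $100(nT)^2$, and $\tau$ is a uniformly random signed coordinate vector. Assumptions 1–3 hold.

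With probability at least $0.99$, the first $nT$ examples use distinct coordinates. We work on this event. The vector $z_t$ is supported on previously sampled coordinates, so it is orthogonal to the batch noise $\zeta_t$. Moreover, $\|\zeta_t\|^2=\sigma^2/n=\gamma^2\varepsilon^2$. Thus the $z$-component $g_t^z=Lz_t+\zeta_t$ of the batch gradient satisfies

$$\|g_t^z\|^2\ge\gamma^2\varepsilon^2,\qquad\langle\zeta_t,g_t^z\rangle=\gamma^2\varepsilon^2 .$$

Let $S_t=\nu\|g_t^y\|^2+L\|g_t^z\|^2$. Since $|\varphi'|\le2\varepsilon$, we have $\nu\|g_t\|^2\le5S_t$. Convexity of $\varphi$ gives

$$F_t(x_t-hg_t)\ge F_t(x_t)-h\|g_t\|^2+\tfrac12h^2S_t .$$

Descent on the batch therefore forces $h_t\le10/\nu$. It also gives

$$f(x_{t+1})-f(x_t)\le h_t\langle\zeta_t,g_t^z\rangle\le10\varepsilon^2/L .$$

Hence $Q(y_T)\le\Delta+10T\varepsilon^2/L\le2\Delta$, and (10) applies. Because $\nu h_t\le10\min\{1,\nu h_t\}$, for all $t\le T$ we have

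$$w_t\le2\varepsilon\sum_{i<T}h_i\le180c_2\,\frac\Delta\varepsilon\le W .$$

So $\|\nabla f(x_t)\|\ge2\varepsilon$ through time $T$. ∎

**Proof of Proposition 1.** This is the classical zigzag of steepest descent. With $\varphi$ and $W$ as above, take $f(w,z)=\varphi(w)+Lz^2/2$ and start at $(0,2\varepsilon/L)$. Assumptions 1–2 hold by (2).

While $w\le W/2$, the probes lie in the region where $f$ is quadratic. Both models then choose $h=\min\{h_{\max},1/\rho\}$, where $h_{\max}$ is the fixed end of the search interval and $\rho$ is the curvature along the gradient.

If $h_{\max}\le2/L$, every step is at most $2/L$. Otherwise, $\rho=L/2$ at the start, so $h=2/L$. This step maps $z$ to $-z$, and the same choice repeats. In both cases $w$ advances by at most $4\varepsilon/L$ per iteration. It therefore remains at most $W/2$, where $\|\nabla f\|\ge2\varepsilon$, for all $t\le L\Delta/(64\varepsilon^2)$. ∎
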